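# Exact convex set-membership estimation for nonlinear systems with balanced observability and small ellipsoidal noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that the tightest guaranteed bounds on the state of a nonlinear system can be computed by convex optimization under three conditions. First, disturbances and measurement noise are additive and lie in one full-dimensional ellipsoid at each time. Second, the system is smooth, incrementally observable, and balanced, which for linear systems means that the observability indices differ by at most one. Third, the noise bound and the misfit of an available state estimate are below an explicit threshold. This threshold does not depend on the horizon, the inputs, or the measurements.

The convex programs decide exactly whether the data are consistent and whether a given state is non-falsified. Outside a thin band of directions, they also give the exact support function of the non-falsified set, and every Karush–Kuhn–Tucker (KKT) point of the original non-convex problem is globally optimal. In these directions, finite-window bounds approach the full-information bounds exponentially in the accumulated slack of the noise.

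Balancedness cannot be dropped. Every unbalanced observable linear system has arbitrarily small smooth perturbations with spurious local solutions at all small noise levels, and without balancedness, deciding consistency is NP-hard. We apply the bounds to robust output-feedback model predictive control (MPC).

## I. Introduction

A controller that must satisfy constraints using noisy measurements needs a guaranteed bound on the estimation error, and any excess in this bound costs performance. The best possible bound comes from the *non-falsified set*, which consists of all states that can explain the data with admissible noise. For nonlinear systems, bounding this set is a non-convex maximization with one constraint per measurement. A local solution may underestimate the error and is therefore unsafe. In this paper, we identify a structural condition under which this problem has an exact convex reformulation on horizons of any length.

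### Related work

Set-membership estimation goes back to [2], [3]. For linear systems with convex noise bounds, the non-falsified set is convex, and it has been combined with MPC in [4]–[6].

Köhler, Müller, and Allgöwer [1] developed an output-feedback MPC framework for nonlinear systems that uses error bounds computed online. Set-membership estimation gave the least conservative closed loop in their example. However, they point out that its guarantee requires the global optimum of a non-convex program [1, Rk. 3]. This difficulty is our starting point.

Tractable nonlinear set-membership filters compute outer approximations, using bounds on the linearization error [7], [8], constrained zonotopes [9], [10], or difference-of-convex decompositions [11]. For polynomial models, sum-of-squares relaxations are available [12], and the hierarchy in [13] converges to the minimum enclosing ellipsoid as its order grows. These works do not establish exactness of a fixed convex program for arbitrarily long data records. For linear filters, the influence of the initial set is studied in [14], where the resulting gap is shown to remain bounded.

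The closest exactness results come from optimization. Polyak [15] proved that a regular nonlinear image of a small ball is convex. This concerns a single ball, such as one energy bound on the entire noise sequence. Cifuentes et al. [16] give conditions under which a semidefinite relaxation remains tight near a tight instance, which explains exactness in several low-noise estimation problems. Convexification through non-negative combinations of constraints is a standard idea in quadratic programming, compare [17].

We use both the smallness principle and this aggregation idea. The new difficulty is that pointwise noise bounds produce arbitrarily many constraints, whose multipliers can differ by arbitrary factors. As we show, small noise alone is then not sufficient.

### Contribution

We consider smooth, incrementally observable, balanced systems with a joint ellipsoidal noise bound, below the threshold (8). We add to each noise constraint a small multiple of its neighbours in time, which makes it convex. The key observation is that a large multiplier cannot be isolated in time, so this relaxation loses nothing (Section III-A). This yields:

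- exact convex tests for consistency and for membership in the non-falsified set (Theorem 1);
- exact bounds on non-degenerate objectives, which include all linear objectives outside a thin band, and global optimality of KKT points (Theorem 2, Corollary 1);
- for such objectives, exponential forgetting of all information preceding the data window, at a rate set by the slack of the noise (Theorem 3).

In Section III-D, we show that balancedness is the dividing line for small perturbations of observable linear systems, and that the problem is NP-hard without it. In Section IV, we remove the need for global non-convex optimization in the estimator of [1] for polyhedral observer Lyapunov functions.

### Notation

The Euclidean norm and its induced norm are denoted by $\|\cdot\|$, and $\mathbb I_{[a,b]}$ denotes the integers in $[a,b]$. Sequences of states are written in bold, $\mathbf x=(x_0,x_1,\dots)$. Derivatives with respect to the state are denoted by $\partial$. The class $\mathcal K$ consists of the continuous, strictly increasing functions on $\mathbb R_{\ge0}$ that vanish at zero. For a pair $(A,C)$, the matrix $\mathcal O_m$ stacks $C,CA,\dots,CA^{m-1}$.

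## II. Preliminaries

### A. Problem setup

Consider the system

$$x_{t+1}=f(x_t,u_t)+E_{\rm x}w_t,\qquad y_t=h(x_t,u_t)+E_{\rm y}w_t,\tag{1}$$

with $x_t\in\mathbb R^n$, $y_t\in\mathbb R^p$, and a known input $u_t\in\mathbb U$, which may be generated by any feedback.

**Assumption 1** (Ellipsoidal noise). The matrix $E=[E_{\rm x};E_{\rm y}]$ has full row rank, and $\|w_t\|\le\bar w$ for all $t$, with a known $\bar w>0$.

Let $L=[L_{\rm x},L_{\rm y}]:=(EE^\top)^{-1/2}$ and $F:=L_{\rm x}f+L_{\rm y}h$. We fix a window of data $(u_k,y_k)$, indexed by $k\in\mathbb I_{[0,M-1]}$. The *residuals* of $\mathbf x=(x_0,\dots,x_M)$ and their derivatives are

$$r_k(\mathbf x):=L_{\rm x}x_{k+1}+L_{\rm y}y_k-F(x_k,u_k),\qquad J_k(\mathbf x)\boldsymbol\xi:=L_{\rm x}\xi_{k+1}-\partial F(x_k,u_k)\xi_k .$$

The smallest disturbance that explains step $k$ has norm $\|r_k(\mathbf x)\|$. Hence, the *consistent* sequences and the non-falsified set of the window are

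$$\mathbb F:=\{\mathbf x:\ \|r_k(\mathbf x)\|\le\bar w,\ k\in\mathbb I_{[0,M-1]}\},\qquad \mathbb E:=\{x_M:\ \mathbf x\in\mathbb F\}.\tag{2}$$

A sequence is *strictly consistent* if all these inequalities are strict.

**Assumption 2** (Smoothness). The map $F$ is twice continuously differentiable in $x$. There exist $\Lambda\ge1$ and $K\ge0$ such that, for all arguments,

$$\|L_{\rm x}\|\le\Lambda,\qquad\|\partial F\|\le\Lambda,\qquad\|\partial^2F[\xi,\xi']\|\le K\|\xi\|\|\xi'\|.\tag{3}$$

### B. Observability

**Assumption 3** (Incremental observability). There exist an integer $\nu\ge1$ and $G>0$ such that all inputs and all sequences $\mathbf x,\tilde{\mathbf x}$ satisfy

$$\max_{k\in\mathbb I_{[0,\nu]}}\|x_k-\tilde x_k\|^2\le G\sum_{j=0}^{\nu-1}\|r_j(\mathbf x)-r_j(\tilde{\mathbf x})\|^2.\tag{4}$$

The measurements cancel in (4), so this is a property of the system. Differentiating (4) gives

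$$\max_{k\in\mathbb I_{[0,\nu]}}\|\xi_k\|^2\le G\sum_{j=0}^{\nu-1}\|J_j(\mathbf x)\boldsymbol\xi\|^2.\tag{5}$$

Varying only $\xi_\nu$ shows that $\Lambda\sqrt G\ge1$. Throughout, $M\ge\nu$.

### C. Balancedness

A *parity relation* [18] is a non-trivial linear dependence $\sum_k\pi_k^\top J_k=0$ among consecutive steps. The next condition uniformly excludes parity relations that are too short to determine the state.

**Assumption 4** (Balancedness). It holds that $p(\nu-1)<n$, and there exists $B\ge1$ with the following property. For all inputs, all $\mathbf x$, all $k\in\mathbb I_{[0,\nu-2]}$, and all $d\in\mathbb R^{n+p}$, some $\boldsymbol\xi=(\xi_0,\dots,\xi_{\nu-1})$ satisfies

$$J_k(\mathbf x)\boldsymbol\xi=d,\qquad J_j(\mathbf x)\boldsymbol\xi=0\ \text{ for } j\in\mathbb I_{[0,\nu-2]}\setminus\{k\},\qquad\max_j\|\xi_j\|\le B\|d\|.\tag{6}$$

By restriction, the same property holds on shorter intervals.

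**Remark 1** (Balanced systems). A linear pair $(A,C)$ satisfies Assumptions 3–4 if and only if $\operatorname{rank}\mathcal O_m=\min\{n,pm\}$ for all $m$. Equivalently, it is observable and its $p$ observability indices differ by at most one. We call such a pair *balanced*. Generic pairs are balanced, and both assumptions persist under perturbations with a uniformly small Jacobian.

If a nonlinear system satisfies Assumption 3 with $n=p\nu$, then $(J_0,\dots,J_{\nu-1})$ is square, and (5) implies Assumption 4 with $B=\max\{1,\sqrt G\}$. This covers single-output systems that satisfy (4) with $\nu=n$, and second-order systems with position measurements (Section V).

## III. State estimation bounds

We first construct the convex programs and then prove their exactness. Afterwards, we study the effect of the finite window and the necessity of Assumption 4.

### A. Convex reformulation

Let $\hat{\mathbf x}$ be a *reference* sequence, for example from an observer, with $\|r_k(\hat{\mathbf x})\|\le\hat w$ for all $k$. It does not need to be consistent. Define

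$$R:=\sqrt{\nu G}\,(2\bar w+\hat w),\quad\omega:=\hat w+2\Lambda R,\quad\kappa:=2KG\omega,\quad\epsilon:=8\nu B\Lambda\kappa,\tag{7}$$

and the compact convex tube $\mathbb T:=\{\mathbf x:\|x_k-\hat x_k\|\le R,\ k\in\mathbb I_{[0,M]}\}$. By (4), every sequence with residuals at most $2\bar w$ lies in $\mathbb T$. By (3), all residuals on $\mathbb T$ are at most $\omega$.

**Assumption 5** (Small noise). It holds that $\epsilon\le1$.

Since $\omega\le5\Lambda\sqrt{\nu G}(\bar w+\hat w)$, a sufficient condition is

$$K(\bar w+\hat w)\le\frac1{80\,B\Lambda^2(\nu G)^{3/2}},\tag{8}$$

which does not involve $M$. Assumption 5 implies $\nu\kappa\le1/8$.

To test membership and to model prior knowledge, we may fix one end of the sequence. Let $\mathbb A$ be the space of all sequences, a slice $\{x_0=z\}$, or a slice $\{x_M=z\}$.

A *block* is a set of $\nu$ consecutive indices in $\mathbb I_{[0,M-1]}$. If $x_0$ is fixed, shorter intervals starting at $0$ also count as blocks. If $x_M$ is fixed, so do shorter intervals ending at $M-1$. The last full block is $I_{\rm f}:=\mathbb I_{[M-\nu,M-1]}$.

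For each block $I$ and each $k\in I$, define

$$g_k:=\tfrac12\big(\|r_k\|^2-\bar w^2\big),\qquad\tilde g_{k,I}:=g_k+\kappa\sum_{j\in I}g_j,\tag{9}$$

and

$$\hat{\mathbb F}_{\mathbb A}:=\{\mathbf x\in\mathbb T\cap\mathbb A:\ \tilde g_{k,I}(\mathbf x)\le0\text{ for all blocks }I\text{ and all }k\in I\}.\tag{10}$$

Clearly, $\mathbb F\cap\mathbb A\subseteq\hat{\mathbb F}_{\mathbb A}$. We write $\hat{\mathbb F}$ if no end is fixed. The description (10) uses the original variables and at most $\nu M$ constraints in addition to the tube.

We wish to bound $\psi(x_M)$, where $\psi$ is twice continuously differentiable with $\nabla^2\psi\preceq K_\psi I_n$ and $K_\psi\ge0$. We modify the objective in the same way:

$$\Psi(\mathbf x):=\psi(x_M)-\kappa_\psi\sum_{j\in I_{\rm f}}g_j(\mathbf x),\qquad\kappa_\psi:=2GK_\psi.\tag{11}$$

**Proposition 1.** *Let Assumptions 1–5 hold. On $\mathbb T\cap\mathbb A$, every $\tilde g_{k,I}$ is convex and $\Psi$ is concave.*

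*Proof.* Let $\mathbf x\in\mathbb T\cap\mathbb A$, let $\boldsymbol\xi$ be tangent to $\mathbb A$, and let $I=\mathbb I_{[a,b-1]}$ be a block. By (5),

$$\max_{k\in\mathbb I_{[a,b]}}\|\xi_k\|^2\le G\sum_{j\in I}\|J_j\boldsymbol\xi\|^2 .$$

For a short block, this follows by extending $\boldsymbol\xi$ by zero beyond the fixed end.

The second derivative of $g_j$ in the direction $\boldsymbol\xi$ satisfies $g_j''\ge\|J_j\boldsymbol\xi\|^2-\omega K\|\xi_j\|^2$. Since $\nu\omega KG=\nu\kappa/2\le1/2$, we obtain

$$\sum_{j\in I}g_j''\ge\frac12\sum_{j\in I}\|J_j\boldsymbol\xi\|^2\ge\frac1{2G}\max_{k\in\mathbb I_{[a,b]}}\|\xi_k\|^2 .$$

Thus, $\tilde g_{k,I}''\ge(\frac{\kappa}{2G}-\omega K)\|\xi_k\|^2=0$ and $\Psi''\le(K_\psi-\frac{\kappa_\psi}{2G})\|\xi_M\|^2=0$. ∎

Next, we show that the Lagrangian of the original problem can be assembled from these convex pieces. For $c\in\mathbb R^n$, let

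$$\chi(c,\mathbf x):=\max\big\{c^\top\xi_M:\ J_j(\mathbf x)\boldsymbol\xi=0,\ j\in\mathbb I_{[M-\nu+1,M-1]};\ \|\xi_j\|\le1,\ j\in\mathbb I_{[M-\nu+1,M]}\big\}.\tag{12}$$

This number is positive unless the last $\nu-1$ outputs of the noise-free linearization already determine $c^\top x_M$.

**Proposition 2.** *Let Assumptions 1–5 hold. Let $\mathbf x^*\in\mathbb T\cap\mathbb A$, $w'\in(0,2\bar w]$, and $\mu\in\mathbb R^M_{\ge0}$, where $\mu_k>0$ only if $\|r_k(\mathbf x^*)\|=w'$. Suppose that*

$$\sum_k\mu_k\,r_k(\mathbf x^*)^\top J_k(\mathbf x^*)\boldsymbol\xi=c^\top\xi_M\quad\text{for all }\boldsymbol\xi\text{ tangent to }\mathbb A,\tag{13}$$

*with $c=0$ if $x_M$ is fixed. Suppose further that $\chi(c,\mathbf x^*)\ge\epsilon\|c\|+4\Lambda\kappa_0\bar w$ for some $\kappa_0\ge0$. Then, there exist blocks $I_k\ni k$ and weights $\alpha_k\in[0,\mu_k]$ such that, as functions,*

$$\sum_k\mu_kg_k=\kappa_0\sum_{j\in I_{\rm f}}g_j+\sum_k\alpha_k\tilde g_{k,I_k}.\tag{14}$$

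*Proof.* **Part I:** Define $\pi_k:=\mu_kr_k(\mathbf x^*)$, so that $\|\pi_k\|=\mu_kw'$. Let $\lambda_k:=\partial F(x_k^*,u_k)^\top\pi_k$ for $k<M$ and $\lambda_M:=L_{\rm x}^\top\pi_{M-1}$.

Comparing coefficients in (13) gives $\lambda_k=L_{\rm x}^\top\pi_{k-1}$ for $k\ge1$. It also gives $\lambda_0=0$ unless $x_0$ is fixed, and $\lambda_M=c$ unless $x_M$ is fixed. Hence, $\|\lambda_k\|$ and $\|\lambda_{k+1}\|$ are both at most $\Lambda\|\pi_k\|$, and for every $\boldsymbol\xi$,

$$\sum_{k=a}^{b-1}\pi_k^\top J_k\boldsymbol\xi=\lambda_b^\top\xi_b-\lambda_a^\top\xi_a .\tag{15}$$

If $c\ne0$, insert a maximizer of (12) in (15), with $a=j+1$ and $b=M$. This yields

$$\|\pi_j\|\ge\chi(c,\mathbf x^*)/\Lambda,\qquad j\in I_{\rm f},\tag{16}$$

which is trivial for $c=0$. In particular, $\mu_j\ge2\kappa_0$ on $I_{\rm f}$.

**Part II:** We show that each $k$ lies in a block $I_k$ with

$$\mu_j\ge4\nu\kappa\,\mu_k,\qquad j\in I_k.\tag{17}$$

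If $\pi_k=0$, any block containing $k$ suffices. Otherwise, let $\mathbb I_{[a,b-1]}$ be the maximal interval containing $k$ on which $\|\pi_j\|\ge\|\pi_k\|/(2B\Lambda)$. If this interval has at least $\nu$ elements or touches a fixed end, it contains a block that contains $k$. Then (17) follows from $4\nu\kappa=\epsilon/(2B\Lambda)$ and $\epsilon\le1$.

In the remaining case, the interval has at most $\nu-1$ elements. Applying (6) with $d=\pi_k/\|\pi_k\|$ in (15) gives

$$\|\pi_k\|\le B(\|\lambda_a\|+\|\lambda_b\|).$$

We have $\|\lambda_a\|<\|\pi_k\|/(2B)$, either by maximality or because $a=0$ and $\lambda_0=0$. Therefore, $\|\lambda_b\|>\|\pi_k\|/(2B)$. For $b<M$, this contradicts maximality, since $\|\lambda_b\|\le\Lambda\|\pi_b\|$.

Hence, $b=M$, $k\in I_{\rm f}$, and $\|\pi_k\|<2B\|c\|$. By (16), every $j\in I_{\rm f}$ satisfies $\|\pi_j\|\ge\epsilon\|c\|/\Lambda\ge4\nu\kappa\|\pi_k\|$. Thus, (17) holds with $I_k=I_{\rm f}$.

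**Part III:** Equation (14) holds if $\alpha$ is a fixed point of the affine map

$$\alpha\mapsto\Big(\mu_j-\kappa_0\mathbf 1_{j\in I_{\rm f}}-\kappa\sum_{k:\,j\in I_k}\alpha_k\Big)_j .$$

Each $j$ lies in $I_k$ for at most $2\nu-1$ indices $k$. By (17), the last term is at most $\mu_j/2$ on the box $\prod_k[0,\mu_k]$. By Part I, so is the middle term. The map therefore sends the box into itself, and Brouwer's theorem provides a fixed point. ∎

### B. Exact tests and bounds

The first result describes the non-falsified set itself. It needs neither a constraint qualification nor a condition on directions.

**Theorem 1.** *Let Assumptions 1–5 hold. Then, $\mathbb F\cap\mathbb A$ is non-empty if and only if the convex set $\hat{\mathbb F}_{\mathbb A}$ is non-empty. In particular, for every $z\in\mathbb R^n$,*

$$z\in\mathbb E\iff\hat{\mathbb F}_{\{x_M=z\}}\ne\emptyset .$$

*More generally, if some $\mathbf x\in\mathbb T\cap\mathbb A$ satisfies $\tilde g_{k,I}(\mathbf x)\le\delta$ for all $k,I$, with $\delta\in[0,\bar w^2]$, then some $\mathbf x^*\in\mathbb A$ satisfies $\|r_k(\mathbf x^*)\|^2\le\bar w^2+2\delta$ for all $k$.*

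*Proof.* Since $\mathbb F\cap\mathbb A\subseteq\hat{\mathbb F}_{\mathbb A}$, it suffices to prove the last claim. From $g_j\ge-\bar w^2/2$, we get

$$\|r_k(\mathbf x)\|^2\le(1+\nu\kappa)\bar w^2+2\delta\le4\bar w^2.\tag{18}$$

Thus, $\max_k\|r_k\|$ attains its minimum $w'\le2\bar w$ over $\mathbb A$ at some $\mathbf x^*\in\mathbb T$. If $w'\le\bar w$, we are done.

Otherwise, the optimality condition of this min-max problem provides $\mu\ge0$ with $\sum_k\mu_k=1$, supported on the active indices, such that (13) holds with $c=0$. By Propositions 1–2 with $\kappa_0=0$, the function $\sum_k\mu_kg_k$ is convex on $\mathbb T\cap\mathbb A$. It is stationary, and hence minimal, at $\mathbf x^*$. Consequently,

$$\tfrac12(w'^2-\bar w^2)=\sum_k\mu_kg_k(\mathbf x^*)\le\sum_k\alpha_k\tilde g_{k,I_k}(\mathbf x)\le\delta .\qquad∎$$

We now compare the set-membership problem with its convex counterpart:

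$$\gamma:=\max_{\mathbf x\in\mathbb F\cap\mathbb A}\psi(x_M),\tag{19}$$

$$\hat\gamma:=\max_{\mathbf x\in\hat{\mathbb F}_{\mathbb A}}\Psi(\mathbf x).\tag{20}$$

Since $\Psi\ge\psi$ on $\mathbb F$, the bound $\gamma\le\hat\gamma$ always holds. We call $\psi$ *non-degenerate* if

$$\chi(\nabla\psi(x_M),\mathbf x)\ge\epsilon\|\nabla\psi(x_M)\|+4\Lambda\kappa_\psi\bar w\qquad\text{for all }\mathbf x\in\mathbb T.\tag{21}$$

**Theorem 2.** *Let Assumptions 1–5 hold. Suppose that $x_M$ is not fixed, $\mathbb F\cap\mathbb A\neq\emptyset$, and $\psi$ is non-degenerate. Then, $\hat\gamma=\gamma$, and every KKT point of (19) is a global maximizer. If $\mathbb A$ contains a strictly consistent sequence, then every local maximizer of (19) is global.*

*Proof.* **Part I:** Consider (19) with the noise bound $w'\in[\bar w,2\bar w]$ in place of $\bar w$, keeping the definitions (7) and (9)–(11) unchanged. Let $\mathbf x^*$ be a Fritz John point of this problem, with multipliers $\mu_\psi\in\{0,1\}$ for the objective and $\mu\ge0$ for the constraints, not all zero. Every local maximizer is such a point, and $\mathbf x^*\in\mathbb T$.

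Proposition 2 applies with $c=\mu_\psi\nabla\psi(x_M^*)$ and $\kappa_0=\mu_\psi\kappa_\psi$. Hence,

$$\mathcal L:=\mu_\psi\psi-\sum_k\mu_kg_k=\mu_\psi\Psi-\sum_k\alpha_k\tilde g_{k,I_k}$$

is concave on $\mathbb T\cap\mathbb A$ and stationary at $\mathbf x^*$. For all $\mathbf x\in\mathbb T\cap\mathbb A$, this gives

$$\mathcal L(\mathbf x)\le\mu_\psi\psi(x_M^*)-\tfrac12(w'^2-\bar w^2)\sum_k\mu_k.\tag{22}$$

If some $\mathbf x\in\mathbb A$ has all residuals strictly below $w'$, then (22) excludes $\mu_\psi=0$. If $\mu_\psi=1$, then $\Psi\le\mathcal L$ on $\hat{\mathbb F}_{\mathbb A}$, and (22) yields

$$\gamma\le\hat\gamma\le\psi(x_M^*).\tag{23}$$

With $w'=\bar w$, this proves the claims on KKT points and local maximizers.

**Part II:** For $w'>\bar w$, every element of $\mathbb F\cap\mathbb A$ has residuals strictly below $w'$. Thus, (23) holds for a global maximizer $\mathbf x^*$ of the problem with bound $w'$. As $w'\downarrow\bar w$, a subsequence of these maximizers converges in $\mathbb T$ to a point of $\mathbb F\cap\mathbb A$. Therefore, $\hat\gamma\le\gamma$. ∎

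Most linear objectives are non-degenerate. Define the convex set $\hat{\mathbb E}:=\{x_M:\mathbf x\in\hat{\mathbb F}\}$ and $\tau:=2\Lambda\sqrt G\,\epsilon$.

**Corollary 1.** *Let Assumptions 1–5 hold and $\mathbb F\ne\emptyset$. There exists a unit vector $\hat v$, computable from the reference and the inputs, such that $\psi(x)=c^\top x$ is non-degenerate whenever $|c^\top\hat v|\ge\tau\|c\|$. In these directions, $\mathbb E$ and $\hat{\mathbb E}$ have the same support function. Moreover, the Hausdorff distance between $\hat{\mathbb E}$ and the convex hull of $\mathbb E$ is at most $4R\tau$.*

The exceptional band thus has width $O(K(\bar w+\hat w))$, and the Hausdorff distance is $O(K(\bar w+\hat w)^2)$. Both estimates are uniform in the horizon and the data.

*Proof.* **Part I:** At $\hat{\mathbf x}$, Problem (12) has $(n+p)(\nu-1)$ equations in $n\nu$ unknowns. Since $p(\nu-1)<n$, they have a solution with $\max_j\|\xi_j\|=1$. Appending $\xi_{M+1}=0$ and applying (5) gives $1\le G\Lambda^2\|\xi_M\|^2$. Let $\hat v:=\xi_M/\|\xi_M\|$.

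For $\mathbf x\in\mathbb T$, we have $\|J_j(\mathbf x)\boldsymbol\xi\|\le KR$ on the steps in (12). By (6), some $\boldsymbol\xi'$ satisfies $J_j(\mathbf x)\boldsymbol\xi'=J_j(\mathbf x)\boldsymbol\xi$ on these steps and $\max_j\|\xi_j'\|\le\zeta:=\nu BKR$. Note that $2\zeta\le\epsilon$ by (7). The sequences $\pm(\boldsymbol\xi-\boldsymbol\xi')/(1+\zeta)$ are feasible in (12), so

$$\chi(c,\mathbf x)\ge|c^\top\xi_M|-2\zeta\|c\|\ge\frac{|c^\top\hat v|}{\Lambda\sqrt G}-\epsilon\|c\|.$$

This implies (21) with $\kappa_\psi=0$ outside the band, and Theorem 2 applies.

**Part II:** Both sets lie within distance $R$ of $\hat x_M$. Hence, the difference of their support functions is $2R$-Lipschitz and at most $2R$ on the unit sphere, which settles the case $\tau>1$. If $\tau\le1$, every unit vector is within $2\tau$ of a unit vector outside the band, where the difference vanishes. ∎

**Remark 2** (Inexact solutions and the reference). For any $\mathbf x\in\mathbb T$ and any weights $\alpha_{k,I}\ge0$ on full blocks, concavity of $\mathcal L=\Psi-\sum\alpha_{k,I}\tilde g_{k,I}$ gives the valid bound

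$$\gamma\le\mathcal L(\mathbf x)+2R\sum_k\|\nabla_{x_k}\mathcal L(\mathbf x)\|.$$

The solver can therefore be stopped at any iteration.

Furthermore, by (18) and (4), every $\mathbf x\in\hat{\mathbb F}$ is within $3\sqrt{\nu G}\bar w$ of the true trajectory. Appending the state that minimizes the next residual yields a reference for the next window with $\hat w=(2+3\Lambda\sqrt{\nu G})\bar w$. If Assumption 5 holds for this value, an external reference is needed only once.

### C. Finite windows

To keep the complexity fixed, old data must be discarded. We compare the window bound with that of an estimator that is told the exact state at the start of the window. The true past can be joined to any consistent continuation from this state. Hence, no use of earlier data or prior knowledge can certify a smaller bound than this estimator.

For $\mathbf x^\circ\in\mathbb F$, define the *slack* and a rate by

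$$s_k:=1-\frac{\|r_k(\mathbf x^\circ)\|^2}{\bar w^2},\qquad\rho:=\frac{\bar w}{16\nu\Lambda\sqrt{\nu G}\,\omega}.$$

For the true trajectory, $s_k\ge1-\|w_k\|^2/\bar w^2$. The rate $\rho$ depends on the noise only through the ratio $\hat w/\bar w$.

**Theorem 3.** *Let Assumptions 1–5 hold, let $\mathbf x^\circ\in\mathbb F$, and let $\psi$ be non-degenerate. Denote the value of (19) by $\gamma$ if no end is fixed, and by $\gamma^\circ$ if $x_0=x_0^\circ$ is fixed. Then,*

$$0\le\gamma-\gamma^\circ\le\big(\gamma-\psi(x_M^\circ)\big)\,\Pi,\qquad\Pi:=\prod_{k=\nu}^{M-\nu-1}(1-\rho s_k).\tag{24}$$

*Proof.* **Part I:** Let $\mathbf x^1$ attain $\gamma$, and let $\mathbf x^\theta:=\mathbf x^\circ+\theta(\mathbf x^1-\mathbf x^\circ)$. By (4), $\|x^1_k-x^\circ_k\|\le D:=2\sqrt{\nu G}\bar w$.

Set $\theta_0=0$ and $\theta_{k+1}=\theta_k+\Delta_k$, where $\Delta_k=\rho s_k(1-\theta_k)$ for $k\in\mathbb I_{[\nu,M-\nu-1]}$ and $\Delta_k=0$ otherwise. Then $1-\theta_M=\Pi$. The sequence $z_k:=x_k^{\theta_k}$ lies in $\mathbb T$ and starts at $x_0^\circ$. We show that it satisfies the convex constraints (10) for this slice.

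On short blocks, $\mathbf z$ coincides with $\mathbf x^\circ$. Consider a full block $I$ and $k\in I$. Convexity gives

$$\tilde g_{k,I}(\mathbf x^{\theta_k})\le-\frac{\bar w^2}2(1-\theta_k)\Big(s_k+\kappa\sum_{j\in I}s_j\Big).$$

On $\mathbb T$, the function $g_j$ is $\omega\Lambda$-Lipschitz in each of $x_j$ and $x_{j+1}$. Furthermore, $\nu\rho\le1/2$ implies $1-\theta_j\le2(1-\theta_k)$ for $j\in I$. Therefore,

$$
\begin{aligned}
\tilde g_{k,I}(\mathbf z)-\tilde g_{k,I}(\mathbf x^{\theta_k})&\le\omega\Lambda D\Big(\Delta_k+2\nu\kappa\sum_{j\in I}\Delta_j\Big)\\
&\le4\nu\omega\Lambda D\rho\,(1-\theta_k)\Big(s_k+\kappa\sum_{j\in I}s_j\Big).
\end{aligned}
$$

Since $4\nu\omega\Lambda D\rho=\bar w^2/2$, we obtain $\tilde g_{k,I}(\mathbf z)\le0$.

**Part II:** The function $\Psi$ depends only on the last $\nu+1$ states, where $\mathbf z=\mathbf x^{\theta_M}$. Theorem 2 for the slice and concavity of $\Psi$ give

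$$\gamma^\circ\ge\Psi(\mathbf z)\ge\theta_M\gamma+(1-\theta_M)\psi(x_M^\circ).$$

This is the upper bound in (24). The lower bound holds by inclusion. ∎

If the noise has a positive average slack, a window of length $O(\log(1/\delta))$ therefore achieves $\Pi\le\delta$. Some slack is necessary, as shown in Section V.

### D. Necessity of balancedness

By Remark 1, the preceding results apply at small noise to all small smooth perturbations of a balanced pair. Every other observable pair behaves differently.

**Theorem 4.** *Let $(A,C)$ be observable and not balanced, and let $E$ have full row rank. There exist $a\in\mathbb R^n$ and $\beta>0$ such that, for every sufficiently small $\eta>0$, the system*

$$F(x,u)=(L_{\rm x}A+L_{\rm y}C)x+u\,\phi(a^\top x),\qquad\phi(s)=1-\cos s,\quad\|u\|\le\eta,$$

*satisfies Assumptions 2–3 and has the following property. There is a non-empty open set $\mathcal C\subset\mathbb R^n$ such that, for every sufficiently small $\bar w$, there exist data for which:*

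1. *a strictly consistent sequence exists, and $\mathbb E$ is disconnected;*
2. *for every $c\in\mathcal C$, the function $c^\top x_M$ has a local maximum on $\mathbb F$ that is at least $\beta\bar w$ below the global maximum.*

The error of the local solution is thus of the same order as the size of $\mathbb E$, on a set of directions that does not shrink with $\bar w$.

*Proof.* **Part I:** In this proof, $J_k$ refers to the linear system. The map $\boldsymbol\xi\mapsto(J_k\boldsymbol\xi)_k$ over $m$ consecutive steps is onto if and only if $\operatorname{rank}\mathcal O_m=pm$. Let $m$ be the smallest length for which this fails. Since the pair is not balanced, $\operatorname{rank}\mathcal O_m<n$.

Set $M=n+m$ and choose a parity relation $\sum_{k=n}^{M-1}\pi_k^\top J_k=0$. No $\pi_k$ vanishes, since the relation would otherwise split into shorter ones. Let $e_k:=\pi_k/\|\pi_k\|$.

Choose $v\in\ker\mathcal O_m\setminus\{0\}$. Observability implies $A^mv\ne0$, so some $c_0$ satisfies $c_0^\top A^mv=1$. Let $a:=(A^m)^\top c_0$ and $\beta:=1/(4\|L_{\rm x}v\|)$. Assumption 2 is clear. Assumption 3 holds with $\nu=n$ for small $\eta$, because the perturbation is $\eta\|a\|$-Lipschitz.

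Let $u_n=\eta e_n$, and let all other inputs be zero. Set $x^{\rm b}_k=0$ for $k\le n$ and $y_k=0$ for $k<n$. Since $L$ is invertible, the remaining states and outputs can be chosen such that

$$r_n(\mathbf x^{\rm b})=(\bar w+\eta\phi(\beta\bar w))e_n,\qquad r_k(\mathbf x^{\rm b})=\bar we_k\quad(k>n).$$

For $\mathbf x=\mathbf x^{\rm b}+\boldsymbol\xi$ and $d:=\eta\big(\phi(a^\top\xi_n)-\phi(\beta\bar w)\big)$, the residuals are

$$r_k=J_k\boldsymbol\xi\ \ (k<n),\qquad r_n=(\bar w-d)e_n+J_n\boldsymbol\xi,\qquad r_k=\bar we_k+J_k\boldsymbol\xi\ \ (k>n).$$

**Part II:** Let $\mathbf x$ be consistent. By (4), $\boldsymbol\xi=O(\bar w)$, and hence $d=O(\bar w^2)$. The parity relation gives

$$0\ge\sum_{k\ge n}\|\pi_k\|\big(\|r_k\|^2-\bar w^2\big)=-2\bar w\|\pi_n\|d+\sum_{k\ge n}\|\pi_k\|\,\|r_k-\bar we_k\|^2 .$$

Thus, $d\ge0$ and $J_k\boldsymbol\xi=O(\bar w^{3/2})$ for $k\ge n$. For small $\bar w$, it follows that

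$$|a^\top\xi_n|\ge\beta\bar w,\qquad c_0^\top\xi_M=a^\top\xi_n+O(\bar w^{3/2}).$$

The sign of $a^\top\xi_n$ splits $\mathbb F$ into disjoint compact sets $\mathbb F_+$ and $\mathbb F_-$. For all $c$ in a neighbourhood $\mathcal C$ of $c_0$ that is independent of $\bar w$, we have $\pm c^\top\xi_M\ge\beta\bar w/2$ on $\mathbb F_\pm$.

**Part III:** Take $\xi_k=0$ for $k<n$ and $\xi_{n+i}=\pm2\beta\bar wA^iv$. Then the residuals for $k<n$ are at most $\bar w/2$, $\|r_n\|=\bar w-d<\bar w$, and $r_k=\bar we_k$ for $k>n$. Hence, both $\mathbb F_+$ and $\mathbb F_-$ are non-empty, and $\mathbb E$ is disconnected.

By minimality of $m$, some $\boldsymbol\xi'$ satisfies $J_k\boldsymbol\xi'=-e_k$ for all $k>n$. Adding a small multiple of it gives a strictly consistent sequence. Finally, a maximizer of $c^\top x_M$ on $\mathbb F_-$ is the claimed local maximizer. ∎

The obstruction is not specific to our reformulation. The following result is proved in the Appendix.

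**Proposition 3.** *There is a family of systems with two outputs and growing dimension $n$ that satisfies Assumptions 1–3, with constants polynomial in $n$, and for which the following problem is NP-hard. Given a rational $\bar w\le2^{-n}$, rational data, and a reference with $\hat w\le2\bar w$, distinguish consistent data from data that are inconsistent even for the noise bound $\bar w+\bar w^3$.*

In contrast, under Assumptions 1–5, Theorem 1 reduces this problem to minimizing the convex function $\max_{k,I}\tilde g_{k,I}$ over $\mathbb T$ to accuracy $\bar w^4$. The ellipsoid method does so with a number of function and gradient evaluations that is polynomial in $nM$, $\log(1/\bar w)$, and the logarithms of the constants.

## IV. Robust output-feedback MPC

We now use the convex bounds in the MPC framework of [1]. We require its observer assumption [1, Ass. 3], with a polyhedral Lyapunov function.

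**Assumption 6** (Stable observer). There exist an observer $\hat x_{t+1}=f(\hat x_t,u_t)+\hat L(\hat x_t,u_t,y_t)$, a polyhedral norm $V_{\rm o}(e)=\max_ic_i^\top e$, a constant $\tilde\eta\in[0,1)$, and $\sigma_{\rm w},\sigma_1,\sigma_2\in\mathcal K$ such that all trajectories satisfy

$$
\begin{aligned}
V_{\rm o}(x_{t+1}-\hat x_{t+1})&\le\tilde\eta V_{\rm o}(x_t-\hat x_t)+\sigma_{\rm w}(\|w_t\|),\\
\|\hat L(\hat x_t,u_t,y_t)\|&\le\sigma_1(V_{\rm o}(x_t-\hat x_t))+\sigma_2(\|w_t\|).
\end{aligned}
$$

If these inequalities hold for some norm, they also hold, with adjusted constants, for a sufficiently close polyhedral norm.

**Algorithm 1** (Online computation at time $t$).

1. Update $\hat x_t$. If $t\ge M$, use the last $M+1$ estimates as the reference and evaluate $\hat w$.
2. If $t\ge M$ and Assumption 5 holds, solve (20) with no fixed end for each $\psi(x)=c_i^\top x$. With the resulting values $\hat\gamma_i$, set $\hat e_t=\max_i(\hat\gamma_i-c_i^\top\hat x_t)$. Otherwise, set $\hat e_t=\infty$.
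3. Set $\bar e_t=\min\{\hat e_t,\ \tilde\eta\bar e_{t-1}+\sigma_{\rm w}(\bar w)\}$.
4. Solve the tube MPC problem of [1, Sec. IV-B] with $(\hat x_t,\bar e_t)$ and apply the resulting input.

Let $e_t^\star$ be the maximum of $V_{\rm o}(x-\hat x_t)$ over all states $x$ that are consistent with the initial error bound and with *all* data since time zero. This is the smallest bound that can be guaranteed.

**Corollary 2.** *Let Assumptions 1–4 and 6 hold, and let $V_{\rm o}(x_0-\hat x_0)\le\bar e_0$. Then, for all $t,k\ge0$,*

$$
\begin{aligned}
V_{\rm o}(x_t-\hat x_t)&\le\bar e_t,\\
\|\hat x_{t+1}-f(\hat x_t,u_t)\|&\le\sigma_1(\bar e_t)+\sigma_2(\bar w),\\
\bar e_{t+k}&\le\tilde\eta^k\bar e_t+\tfrac{1-\tilde\eta^k}{1-\tilde\eta}\sigma_{\rm w}(\bar w).
\end{aligned}\tag{25}
$$

*At every $t\ge M$ at which Assumption 5 holds,*

$$e_t^\star\le\bar e_t\le e_t^\star+\max_i\|c_i\|\,\big(2\sqrt{\nu G}\,\bar w\,\Pi+4R\tau\big),\tag{26}$$

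*where $\Pi$ is evaluated along the true trajectory. The term $4R\tau$ can be omitted if $|c_i^\top\hat v|\ge\tau\|c_i\|$ for all $i$.*

*Proof.* **Part I:** By induction, both arguments of the minimum in Step 3 bound the error of every trajectory that is consistent with the data and the initial bound. This uses $\gamma\le\hat\gamma$ and Assumption 6, respectively. We obtain the first inequality in (25) and $e_t^\star\le\bar e_t$. The other two inequalities follow from Assumption 6 and by iterating Step 3.

**Part II:** Let $\mathbb E^\circ$ contain the final states of the consistent sequences that start at the true state. Then $e_t^\star\ge\max_{x\in\mathbb E^\circ}V_{\rm o}(x-\hat x_t)$. For unit vectors outside the band, Theorems 2–3 show that the support functions of $\hat{\mathbb E}$ and $\mathbb E^\circ$ differ by at most $2\sqrt{\nu G}\bar w\Pi$. The Lipschitz argument in Corollary 1 extends this to all unit vectors, at an additional cost of $4R\tau$. ∎

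The proof of [1, Thm. 4] uses the error bound only through (25). Hence, Algorithm 1 is recursively feasible and satisfies the state and input constraints under the control-side conditions of that theorem. These are an incremental input-to-state control Lyapunov function, the terminal conditions [1, Ass. 7], and initial feasibility. The estimator solves only convex programs of fixed size.

## V. Examples

### Second-order systems

Consider positions $q$ and scaled velocities $v$ in $\mathbb R^p$, with

$$f(q,v,u)=\big(q+v,\ \varphi(q,v,u)\big),\qquad h(q,v,u)=q,$$

and let Assumption 1 hold. The function $\varphi$ is any twice continuously differentiable map with bounded second derivative and $\|\partial\varphi\|\le\ell$. In particular, it may depend nonlinearly on the unmeasured velocity. On its constraint set, the quadrotor in [1] has this form after a linear change of coordinates.

Two output residuals determine the position differences of two sequences at consecutive times. The position residual then determines the first velocity difference, and the remaining states follow by Lipschitz propagation. Thus, Assumption 3 holds with $\nu=2$, and Assumption 4 follows from Remark 1.

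For $c=(c_{\rm q},0)$, choose $\xi_{M-1}=(0,e)$ and $\xi_M=(e,\partial_v\varphi\,e)$ in (12), with $e$ parallel to $c_{\rm q}$ and of norm $(1+\ell^2)^{-1/2}$. This gives $\chi(c,\mathbf x)\ge\|c\|(1+\ell^2)^{-1/2}$. Hence, for $\epsilon\le(1+\ell^2)^{-1/2}$, every smooth concave function of the position is non-degenerate.

With $\psi=-\|q-q_{\rm o}\|^2$, Theorem 2 yields the exact worst-case distance to an obstacle at any point $q_{\rm o}$. Letting $q_{\rm o}$ range over the positions in $\hat{\mathbb E}$ shows that $\mathbb E$ and $\hat{\mathbb E}$ contain the same positions. At this noise level, the set of non-falsified positions is therefore convex and is computed exactly, for every horizon and all consistent data.

### Data without slack

Consider $f(x)=h(x)=x\in\mathbb R$ and $E=I_2$, with $y_0=-\sqrt2\bar w$ and $y_k=\bar w$ for $k\ge1$. The first constraint implies $x_1\le0$, and the second implies $x_1\ge0$. It follows that $\mathbb E=\{0\}$ for every $M\ge2$. Without the first measurement, the constant sequence $\bar w$ is consistent. One measurement can thus matter forever, so (24) must involve the slack.

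Now enlarge the noise bound by an arbitrarily small amount. This allows a small $x_2>0$, and the continuation $x_{k+1}=\min\{2x_k,\bar w\}$ is consistent and reaches $\bar w$. Hence, absorbing an approximation error into the noise bound, however small, can enlarge the set by $\bar w$ on long horizons. Theorem 2 and Corollary 1 exclude such a loss for the relaxation (10).

## VI. Conclusion

For smooth, incrementally observable, balanced systems with a small joint ellipsoidal noise bound and a sufficiently accurate reference, set-membership estimation has an exact convex reformulation on every horizon. Consistency and membership are decided exactly, non-degenerate objectives are bounded exactly, and their finite-window bounds forget the past at a rate set by the slack of the noise. Without balancedness, spurious solutions occur at arbitrarily small noise, and the problem is NP-hard in general.

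The threshold (8) has not been optimized and may be conservative. The proofs rely on the curvature of the joint noise ellipsoid. They do not cover polytopic bounds, separate bounds on disturbances and measurement noise, or systems that are only detectable.

## Appendix: Proof of Proposition 3

We reduce from the NP-complete problem PARTITION: given $b\in\mathbb Z^N$, decide whether $b^\top s=0$ for some $s\in\{\pm1\}^N$. The encoding through lower bounds on $|a_i^\top z|$ inside a ball follows the idea in [19].

**Part I:** Pad $b$ with zeros such that $N$ is a perfect square. Let $\beta=N^{-1/2}$ and $n=2N$, and let $a_0^\top,\dots,a_{N-1}^\top$ be the rows of $(I_N+bb^\top)^{-1}$, which have norm at most one. Consider

$$f(x,u)=Sx,\qquad h(x,u)=\big(x^{(1)},\ \phi(u^\top x)\big),\qquad E=I_{n+2},\qquad\|u\|\le1.$$

Here, $Sx=(x^{(2)},\dots,x^{(n)},0)$, and $\phi$ is a fixed smooth function with bounded derivatives that equals $s^2$ on $[-1,1]$. The first output reads out the state in $n$ steps. Hence, Assumptions 2–3 hold with $\nu=n$ and polynomial constants.

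Let $M=n+1+N$ and choose the data as follows:

- for $k<n$, let $u_k=0$ and $y_k=(0,\bar w)$;
- for $k=n$, let $u_k=0$ and $y_k=0$;
- for $k=n+1+i$ with $i\in\mathbb I_{[0,N-1]}$, let $u_k=S^i(0,a_i)$ and $y_k=(0,\bar w+\beta^2\bar w^2)$.

The zero sequence is a reference with $\hat w\le2\bar w$.

**Part II:** Suppose that $z\in\{\pm\beta\}^N$ satisfies $b^\top z=0$. Then $\|z\|=1$ and $|a_i^\top z|=\beta$ for all $i$. The sequence with $x_k=0$ for $k\le n$ and $x_{n+1+i}=\bar wS^i(0,z)$ has all residuals of norm $\bar w$. Thus, the data are consistent.

**Part III:** Conversely, suppose that some $\mathbf x$ has residuals at most $\bar w+\bar w^3$. In the following, $O(\cdot)$ hides factors that are polynomial in $N$ and $\|b\|$.

For $k<n$, the last residual component equals $\bar w$, so $x_{k+1}-Sx_k=O(\bar w^2)$. Since $S^n=0$, we obtain $x_n=O(\bar w^2)$ and $\|x_{n+1}\|\le\bar w+O(\bar w^2)$.

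All later states are $O(\bar w)$. For $k>n$, the last residual component is therefore $\bar w+O(\bar w^2)$, and the residual bound implies

$$x_{k+1}-Sx_k=O(\bar w^{3/2}),\qquad(u_k^\top x_k)^2\ge\beta^2\bar w^2-\bar w^3 .$$

Let $z$ consist of the last $N$ entries of $x_{n+1}/\bar w$, and let $s=(I_N+bb^\top)^{-1}z$. Then,

$$|s_i|\ge\beta-O(\sqrt{\bar w}),\qquad\|s\|^2+2(b^\top s)^2\le\|z\|^2\le1+O(\bar w).$$

For $\bar s:=\beta\operatorname{sign}(s)$, we have $\|s-\bar s\|^2=\|s\|^2-2\beta\sum_i|s_i|+1$. Combining these relations gives

$$\|s-\bar s\|^2+2(b^\top s)^2=O(\sqrt{\bar w}),$$

and hence $b^\top\bar s=O(\bar w^{1/4})$.

We can choose a rational $\bar w\le2^{-n}$ of polynomial bit length such that this bound is below $\beta$. Since $b^\top\bar s\in\beta\mathbb Z$, it follows that $b^\top\bar s=0$, so the PARTITION instance is solvable. ∎
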